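# Rerandomization resolves $p$-hacking up to a sharp number of covariates, beyond which no design can

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst who searches over subsets of $K$ covariates can make a null treatment effect look significant. Lu and Ding proved, for fixed $K$ and in the large-sample limit, that rerandomization never worsens this problem and removes it as the balance threshold tends to zero. We strengthen both conclusions and determine how far the second extends. Rerandomization with acceptance probability $p$ shrinks the gain from the search by the factor $p^{1/K}$, and balance bounds this gain in every finite sample, for arbitrary outcomes. With a growing number of Gaussian covariates, the critical quantity is $\sqrt K\,p^{1/K}$. Rerandomization controls the type I error rate when it tends to zero and enough assignments remain, and no design with the same acceptance probability does so otherwise. For $n$ units in equal groups, $p$-hacking can be resolved with up to $(2+o(1))\,n/\log_2 n$ covariates. Past that point, every design has a worst-case type I error rate tending to one.

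## 1 Introduction

A randomized experiment can leave the treatment groups with visibly different covariates. The experimenter can prevent this by discarding imbalanced assignments, which is called rerandomization (Morgan and Rubin 2012). The analyst can correct for it by regression adjustment (Lin 2013). When both use the same covariates, rerandomization adds no asymptotic precision to the adjusted estimator (Li and Ding 2020).

It does, however, bring different adjusted estimators closer together (Zhao and Ding 2024). Lu and Ding (2025) used this fact to study an analyst who reports the smallest $p$-value over all subsets of the covariates. Their main theorem says that rerandomization does not raise the resulting type I error rate, and restores the nominal level as the threshold tends to zero. The theorem holds the number of covariates $K$ fixed, and it lets the sample size diverge before the threshold shrinks. Their simulations show the error rate rising quickly with $K$. This raises two questions: how much protection does rerandomization give, and for how many covariates can any design give it?

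We make three contributions. First, we show that rerandomization with acceptance probability $p$ shrinks the gain from $p$-hacking by the factor $p^{1/K}$. This single inequality implies both parts of their theorem. Second, we bound the gain for every sample size, every $K$ and every outcome vector. Third, and most importantly, we give a necessary and sufficient condition for $p$-hacking to be resolvable by design with many Gaussian covariates. Rerandomization attains the threshold, and the impossibility result covers all designs.

Several earlier results are close to ours. Tsao, Perry and Cinelli (2024) bounded the largest $t$-statistic over covariate subsets in finite samples, for additive regression with classical standard errors. Berk et al. (2013) showed that post-selection critical values can grow like $\sqrt K$. Hu and Yang (2026) studied hacking with one variable chosen from a growing pool. These papers concern the analysis rather than the choice of design. Wang and Li (2022) studied the precision of rerandomization with diverging $K$. Turner, Meka and Rigollet (2020) found the smallest achievable imbalance of Gaussian vectors.

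**Notation.** Write $[K]=\{1,\dots,K\}$. Let $\Phi$, $\varphi$ and $z_{1-\alpha}$ be the standard Gaussian distribution function, density and upper $\alpha$ quantile. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Sets in subscripts indicate subvectors and submatrices. Constants $C$ do not depend on $n$ and may change between lines.

## 2 Framework for hacked $p$-values

Unit $i\in[n]$ has potential outcomes $Y_i(1),Y_i(0)$ and covariates $x_i\in\mathbb R^K$. The covariates are centered, and the matrix $X$ with rows $x_i^\top$ has rank $K$. Group $z\in\{0,1\}$ receives $n_z=r_zn\ge2$ units. Let $\Omega$ be the set of the $N=\binom n{n_1}$ assignments. A completely randomized experiment (CRE) draws $Z$ uniformly from $\Omega$ and reveals $Y_i=Y_i(Z_i)$. The weak null hypothesis is
$$H_{0\mathrm N}:\ \bar\tau=n^{-1}\sum_{i}\{Y_i(1)-Y_i(0)\}=0 .$$

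For $S\subseteq[K]$, regress $Y_i$ on $(1,Z_i,x_{iS},Z_ix_{iS})$. Let $\hat\tau_S$ be the coefficient of $Z_i$ and $\widehat{\mathrm{se}}_S$ its Eicker–Huber–White standard error. Put $T_S=\hat\tau_S/\widehat{\mathrm{se}}_S$ and $p_S=2\Phi(-|T_S|)$. If the fit is singular or the standard error is zero, set $|T_S|=\infty$. The subscript $\mathrm L$ stands for $S=[K]$, which is Lin's regression on all covariates. The hacked statistic and $p$-value are
$$T^{\mathrm h}=\max_{S\subseteq[K]}|T_S|,\qquad p^{\mathrm h}=\min_{S\subseteq[K]}p_S .$$
We call $T^{\mathrm h}-|T_{\mathrm L}|\ge0$ the *gain* from $p$-hacking.

Define the unit vector $c=(Z-r_1\mathbf 1)/\sqrt{nr_1r_0}$. The Mahalanobis distance between the two covariate means is
$$M=(n-1)\,c^\top X(X^\top X)^{-1}X^\top c .$$
Rerandomization with this distance (ReM) is the CRE conditioned on $M\le a$.

Lu and Ding (2025) work under the following condition.

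**Condition 1.** $K$ is fixed, and $r_1$ has a limit in $(0,1)$. The finite-population covariance matrix of $(Y_i(1),Y_i(0),x_i)$ converges, with a nonsingular covariate block. The least squares fit of $r_1^{-1}Y_i(1)+r_0^{-1}Y_i(0)$ on $(1,x_i)$ has positive limiting residual variance. Finally, $\max_i|Y_i(z)-\bar Y(z)|^2$ and $\max_i\|x_i\|^2$ are $o(n)$.

Let $\mathbb P_\infty$ denote probability under the limiting distribution. Their Theorem 1 states that, under Condition 1 and $H_{0\mathrm N}$,
$$\mathbb P_\infty(p^{\mathrm h}\le\alpha\mid M\le a)\le\mathbb P_\infty(p^{\mathrm h}\le\alpha),\qquad \lim_{a\to0}\mathbb P_\infty(p^{\mathrm h}\le\alpha\mid M\le a)\le\alpha. \tag{1}$$
Section 3 strengthens both statements, and Section 4 lets $K$ grow.

## 3 Rerandomization limits the gain from $p$-hacking

### 3.1 ReM shrinks the gain by the $K$th root of its acceptance probability

Let $p_a=\mathbb P(\chi^2_K\le a)$ be the limiting acceptance probability, with $a=\infty$ representing the CRE. Let $D=\sqrt n(\max_S\hat\tau_S-\min_S\hat\tau_S)$ be the spread of the estimates available to the analyst.

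**Theorem 1.** *Assume Condition 1 and $H_{0\mathrm N}$. Let $0<a<a'\le\infty$ and $\lambda=(p_a/p_{a'})^{1/K}$.*

*(i) For every $t>0$,*
$$\mathbb P_\infty(T^{\mathrm h}\ge t\mid M\le a)\le\mathbb P_\infty\{|T_{\mathrm L}|+\lambda(T^{\mathrm h}-|T_{\mathrm L}|)\ge t\mid M\le a'\},$$
$$\mathbb P_\infty(D\le\lambda t\mid M\le a)\ge\mathbb P_\infty(D\le t\mid M\le a').$$

*(ii) Suppose that every slope of the fit in Condition 1 has a nonzero limit. Let $\mathcal A_n$ be any acceptance rule with $\mathbb P(\mathcal A_n)\to p>0$. If $\liminf_n\mathbb P(D\le\lambda' t\mid\mathcal A_n)\ge\mathbb P_\infty(D\le t)$ for all $t>0$, then $\lambda'\ge p^{1/K}$.*

Take $a'=\infty$ and $t=z_{1-\alpha/2}$. The first statement in (1) follows because $\lambda\le1$, and the second because $\lambda\to0$. Taking $a'$ finite shows that the type I error rate is monotone in the threshold. By part (ii), no rule with the same acceptance probability shrinks the spread by a better factor.

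### 3.2 Balance limits the gain in finite samples

Let $\bar x_z$ be the covariate mean in group $z$. Let $X_z$ have rows $(x_i-\bar x_z)^\top$ for the units in that group, and put $A_z=X_z^\top X_z/n_z$. Let $h_z$ be the largest diagonal entry of the projection onto the columns of $X_z$. Define
$$\delta_z^2=n_z\bar x_z^\top A_z^{-1}\bar x_z,\qquad \delta^2=\delta_1^2+\delta_0^2,\qquad \eta=\max_z\delta_z\sqrt{h_z}\le\delta,$$
with $\delta=\eta=\infty$ if some $A_z$ is singular. These quantities can be computed before any outcome is observed.

**Theorem 2.** *For every $n$, $K$, assignment and outcome vector,*
$$p_{\mathrm L}-3\delta\le p^{\mathrm h}\le p_{\mathrm L}.$$
*If $\eta<1$, then also*
$$T^{\mathrm h}\le\frac{\{(1+\eta)^2T_{\mathrm L}^2+\delta^2\}^{1/2}}{1-\eta}. \tag{2}$$

Under Condition 1, $\delta^2=M+o_P(1)$ and $\eta=o_P(1)$. Thus (2) is a finite-sample version of the error bound in Theorem 3 of Lu and Ding (2025). Both rest on the Cauchy–Schwarz argument of Scheffé (1953). Theorem 2 does not refer to the design, so it applies to any balance criterion. For ReM it gives the following explicit version of the second statement in (1).

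**Corollary 1.** *Let $h$ be the largest diagonal entry of $X(X^\top X)^{-1}X^\top$, and let $r=\min(r_1,r_0)$. For arbitrary potential outcomes and any $a$ with $\mathbb P(M\le a)>0$,*
$$\mathbb P(p^{\mathrm h}\le\alpha\mid M\le a)\le\mathbb P(p_{\mathrm L}\le\alpha+7\sqrt a\mid M\le a)+\frac{2Ke^{-r/(8h)}}{\mathbb P(M\le a)}.$$

## 4 A sharp threshold with many covariates

### 4.1 Designs and populations

How well many covariates can be balanced depends on the covariate matrix. To obtain an exact threshold, we draw this matrix at random. The type I error rate is still computed with the population held fixed.

**Condition 2.** $r_1$ has a limit in $(0,1)$, and $1\le K=o(n)$. The covariates are $x_i=\Sigma^{1/2}(g_i-\bar g)$, where the $g_i$ are independent $N(0,I_K)$ vectors. The eigenvalues of $\Sigma$ lie in $[\kappa^{-1},\kappa]$ for a constant $\kappa$.

**Condition 3.** $Y_i(0)=f_{i0}(g_i)$ and $Y_i(1)=f_{i1}(g_i)-t$, where the common shift $t$ makes $\bar\tau=0$. The functions $f_{iz}$ are nonrandom and may depend on $n$. For a constant $L$, they are $L$-Lipschitz, $n^{-1}\sum_i\mathbb Ef_{iz}(g_i)^4\le L$, and $v_1+v_0\ge1/L$, where
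$$v_z=\min_{\mu,\beta}\ n^{-1}\sum_i\mathbb E\{f_{iz}(g_i)-\mu-\beta^\top g_i\}^2 .$$

Condition 3 gives each unit its own response functions. It allows nonlinearity, heteroskedasticity and heterogeneous effects, and it requires no sparsity.

A *design* is a distribution $\nu_X$ on $\Omega$ that may depend on $X$ in any way. Fix $\alpha\in(0,1)$, and let $\mathrm{err}=\nu_X(p^{\mathrm h}\le\alpha)$ be the design's type I error rate. A sequence of designs *resolves $p$-hacking* if $\mathrm{err}\le\alpha+o_P(1)$ for all outcomes satisfying Condition 3.

We say that a design *has acceptance probability at least $p$* if, with probability tending to one,
$$\max_{\mathbf z\in\Omega}\nu_X(\mathbf z)\le 1/(Np).$$
This covers every rerandomization rule that accepts a fraction $p$ of the assignments, and every rule that picks one of $1/p$ completely randomized draws. All designs, including deterministic ones, qualify with $p=1/N$.

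### 4.2 ReM attains the threshold

**Theorem 3.** *Assume Condition 2. Let $p=p_n\in(0,1]$ and*
$$\omega=\sqrt K\,p^{1/K}.$$

*(i) Suppose that $\omega\to0$ and $2^{-K}Np\to\infty$. Let $a/(n-1)$ be the $p$ quantile of $\mathrm{Beta}\{K/2,(n-1-K)/2\}$. Then ReM accepts $\{1+o_P(1)\}Np$ assignments and resolves $p$-hacking. Moreover, with probability tending to one, $p_{\mathrm L}-p^{\mathrm h}\le C\omega$ simultaneously for all accepted assignments and all outcome vectors in $\mathbb R^n$.*

*(ii) Suppose that $\liminf\omega>0$. For every sequence of designs with acceptance probability at least $p$, there are outcomes satisfying Condition 3, with $Y_i(1)=Y_i(0)$ for all $i$, such that $\liminf\mathbb E(\mathrm{err})>\alpha$.*

*(iii) If $\omega\to\infty$, the outcomes in (ii) can be chosen so that $\mathrm{err}\to1$ in probability.*

Theorem 3 is our main result. To see where $\omega$ comes from, suppose that each covariate has a coefficient of order $K^{-1/2}$. A design with acceptance probability $p$ must leave standardized imbalances of order $p^{1/K}$. Adjusting for one covariate then moves the $t$-statistic by about $K^{-1/2}p^{1/K}$. An analyst who keeps the covariates that move it in the same direction collects about $K/2$ such terms, for a total of order $\omega$.

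Since no acceptance probability can be smaller than $1/N$, the theorem also limits the number of covariates.

**Corollary 2.** *Under Condition 2, some sequence of designs resolves $p$-hacking if and only if*
$$\sqrt K\,\binom n{n_1}^{-1/K}\to0,$$
*and in that case ReM with a suitable threshold does so. In particular, let $H=-r_1\log r_1-r_0\log r_0$ and fix $\epsilon>0$.*

- *If $K\le(2-\epsilon)Hn/\log n$, then ReM can resolve $p$-hacking.*
- *If $K\ge(2+\epsilon)Hn/\log n$, then every sequence of designs has $\mathrm{err}\to1$ in probability for some outcomes satisfying Condition 3.*

For equal groups, the critical number of covariates is $2n/\log_2n$.

### 4.3 Guidance on the acceptance probability

Preventing $p$-hacking is harder than attaining precision. In the theory of Wang and Li (2022), the difference in means reaches the precision of regression adjustment once $p^{1/K}\to0$. Resolving $p$-hacking requires $p^{1/K}=o(K^{-1/2})$.

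A conventional acceptance probability therefore protects only a short list of covariates. With $p=0.001$, the factor in Theorem 1 is $0.25$ for $K=5$, $0.71$ for $K=20$ and $0.87$ for $K=50$. By Theorem 3, an experimenter who can afford $m$ completely randomized draws needs $K\log K$ to be at most about $2\log m$, whatever the balance criterion. Reporting $\delta$ is also useful, because it certifies that no choice of covariates can take the $p$-value more than $3\delta$ below $p_{\mathrm L}$.

## 5 Discussion

The quantity $p^{1/K}$ governs how much rerandomization reduces the gain from selecting covariates. With many covariates it must offset a factor $\sqrt K$, and ReM does this whenever any design can.

Theorem 2 and Corollary 1 hold for arbitrary populations, whereas Theorem 3 uses Gaussian covariates. Its part (i) needs Condition 3 only for the validity of the unhacked $p$-value $p_{\mathrm L}$. Parts (ii) and (iii) are worst-case statements, and prior knowledge about the outcomes might permit cheaper designs. We have not extended the comparison with the CRE in Theorem 1 to diverging $K$. Finally, the threshold is a statistical one. We give no efficient way to sample from ReM near it.

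# Supplementary material

Section A gives two lemmas on the within-group regressions. Section B proves the results of Section 3. Section C proves Theorem 3 and Corollary 2.

## A Lemmas on the within-group regressions

Let $y_z$ be the outcome vector of group $z$, and let $P_{z,S}$ project onto the columns of $X_z$ indexed by $S$. Let $\hat e_{i,S}$ be the residuals of the regression that uses $S$. Define
$$\ell_z=X_zA_z^{-1}\bar x_z,\qquad s_S^2=\sum_zn_z^{-2}\sum_{i:Z_i=z}\hat e_{i,S}^2 .$$
Then $\|\ell_z\|=\delta_z$ and $P_{z,S}\ell_z=X_{z,S}A_{z,SS}^{-1}\bar x_{z,S}$.

The interacted regression is equivalent to a separate fit in each group. The intercept in group $z$ is $n_z^{-1}(\mathbf 1-P_{z,S}\ell_z)^\top y_z$, and $\hat\tau_S$ is the difference of the two intercepts. Hence
$$\widehat{\mathrm{se}}_S^2=\sum_zn_z^{-2}\sum_{i:Z_i=z}\{1-(P_{z,S}\ell_z)_i\}^2\,\hat e_{i,S}^2. \tag{A.1}$$

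**Lemma S.1.** *If $A_1$ and $A_0$ are nonsingular, then for every $S$,*
$$|\hat\tau_S-\hat\tau_{\mathrm L}|\le\delta\,(s_S^2-s_{\mathrm L}^2)^{1/2},\qquad |\widehat{\mathrm{se}}_S-s_S|\le\eta\,s_S .$$

*Proof.* Let $t_z=n_z^{-1}\|(P_{z,[K]}-P_{z,S})y_z\|$. The projections are nested, so $s_S^2-s_{\mathrm L}^2=t_1^2+t_0^2$. The intercepts for $S$ and $[K]$ in group $z$ differ by
$$n_z^{-1}|\ell_z^\top(P_{z,[K]}-P_{z,S})y_z|\le\delta_zt_z.$$
The Cauchy–Schwarz inequality gives the first claim.

Next, $|(P_{z,S}\ell_z)_i|\le(P_{z,S})_{ii}^{1/2}\delta_z\le\eta$. The triangle inequality applied to (A.1) gives the second claim. ∎

Below, $G$ is the matrix with rows $g_i^\top$. We use two standard facts (Vershynin 2018, Chapters 4 and 8). First, $\|G^\top G/n-I\|=o_P(1)$ when $K=o(n)$. Second, empirical frequencies converge uniformly over any class of sets with VC dimension $o(n)$.

**Lemma S.2.** *Under Condition 2, with probability tending to one, $\|X\|\le C\sqrt n$ and every assignment in $\Omega$ satisfies*
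$$C^{-1}I\preceq A_z\preceq CI\quad(z=0,1),\qquad \delta^2\le CM .$$

*Proof.* By the bounds on $\Sigma$, we may take $\Sigma=I$. The upper bounds on $X$ and $A_z$ follow from $n_zA_z\preceq X^\top X\preceq G^\top G$.

Let $r=\min_zr_z$. The slabs $\{g:|u^\top g-t|\le r/2\}$ with $\|u\|=1$ have Gaussian measure at most $0.4r$, and they form a class of VC dimension $O(K)$. With probability tending to one, each slab therefore contains at most $rn/2$ of the $g_i$. On this event, in every direction $u$, at least half of group $z$ lies farther than $r/2$ from the group mean. So $u^\top A_zu\ge r^2/8$.

Finally, $n_z\|\bar x_z\|^2=r_{1-z}\|X^\top c\|^2\le CM$, which gives $\delta^2\le CM$. ∎

## B Proofs of the results in Section 3

### B.1 Proof of Theorem 1

We use the limit obtained in Section A of the supplement of Lu and Ding (2025). Jointly over $S$,
$$\sqrt n\,\hat\tau_S\to\sigma\varepsilon+w_S^\top\zeta,\qquad \sqrt n\,\widehat{\mathrm{se}}_S\to\sigma_S$$
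in distribution. Here $\varepsilon\sim N(0,1)$ is independent of $\zeta$, and $\zeta$ is $N(0,I_K)$ conditioned on $\|\zeta\|^2\le a$.

The vector $w_S$ equals $V^{1/2}(\beta_{[K]}-\beta_S)$. The matrix $V$ is the limit of $X^\top X/(nr_1r_0)$, and $\beta_S$ is the limiting slope vector of $r_0Y_i(1)+r_1Y_i(0)$ on $x_{iS}$, padded with zeros. The number $\sigma_S^2$ is the sum over $z$ of $r_z^{-1}$ times the limiting residual variance of $Y_i(z)$ on $(1,x_{iS})$. In particular, $w_{[K]}=0$ and $\sigma_S\ge\sigma_{[K]}\ge\sigma>0$.

(i) Fix $\varepsilon$. The limiting gain is
$$\Psi(\zeta)=\max_S\frac{|\sigma\varepsilon+w_S^\top\zeta|}{\sigma_S}-\frac{\sigma|\varepsilon|}{\sigma_{[K]}}.$$
It is convex and nonnegative, and $\Psi(0)=0$ because $\sigma_S\ge\sigma_{[K]}$. Hence $\Psi(\theta\zeta)\le\lambda\Psi(\zeta)$ for $0\le\theta\le\lambda$. The limiting spread $D(\zeta)=\max_{S,S'}(w_S-w_{S'})^\top\zeta$ is a seminorm, so it satisfies the same inequality.

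Let $F$ be the distribution function of $\chi_K$. Its density is proportional to $t^{K-1}e^{-t^2/2}$, so a change of variables gives $F(\lambda t)\ge\lambda^KF(t)$. Therefore
$$\min\{1,F(\lambda t)/p_a\}\ge\min\{1,F(t)/p_{a'}\}.$$
This says that $\|\zeta\|$ under threshold $a$ is stochastically at most $\lambda$ times $\|\zeta\|$ under threshold $a'$. Under both thresholds, the direction of $\zeta$ is uniform and independent of its length. We can thus couple the two vectors, independently of $\varepsilon$, so that $\zeta_a=\theta\zeta_{a'}$ with a random $\theta\in[0,\lambda]$. Both inequalities follow.

(ii) By the normal equations, $V(\beta_{[K]}-\beta_{[K]\setminus\{k\}})$ vanishes outside coordinate $k$. It is nonzero because the $k$th slope is nonzero. The vectors $w_{[K]\setminus\{k\}}$ therefore span $\mathbb R^K$, and $D(\zeta)$ is a norm. Consequently, under the CRE, $t^{-K}\mathbb P_\infty(D\le t)$ has a finite positive limit as $t\to0$.

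The hypothesis implies $\mathbb P_\infty(D\le\lambda't)\ge p\,\mathbb P_\infty(D\le t)$. Letting $t\to0$ gives $(\lambda')^K\ge p$. ∎

### B.2 Proof of Theorem 2

If $\delta=\infty$ or $s_{\mathrm L}=0$, there is nothing to prove. Otherwise, Lemma S.1 and the Cauchy–Schwarz inequality give
$$|\hat\tau_S|\le\frac{|\hat\tau_{\mathrm L}|}{s_{\mathrm L}}s_{\mathrm L}+\delta(s_S^2-s_{\mathrm L}^2)^{1/2}\le s_S\Big(\frac{\hat\tau_{\mathrm L}^2}{s_{\mathrm L}^2}+\delta^2\Big)^{1/2}.$$
Since $\widehat{\mathrm{se}}_S\ge(1-\eta)s_S$ and $\widehat{\mathrm{se}}_{\mathrm L}\le(1+\eta)s_{\mathrm L}$, inequality (2) follows.

The bound on the $p$-value is trivial if $\delta\ge1/3$. If $\delta<1/3$, put $t=|T_{\mathrm L}|$. Then (2) gives $T^{\mathrm h}-t\le\delta(2t+1)/(1-\delta)$. Because $(2t+1)\varphi(t)<1$,
$$p_{\mathrm L}-p^{\mathrm h}\le2\varphi(t)(T^{\mathrm h}-t)\le2\delta/(1-\delta)\le3\delta. \qquad\blacksquare$$

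### B.3 Proof of Corollary 1

We may assume $a<1/49$. The quantities $M$, $\delta$ and $h$ are invariant under linear transformations of the covariates, so we compute them with $X^\top X=I$.

We use the matrix Chernoff bound for sampling without replacement (Tropp 2011, Theorem 2.2). It applies to a sum of sampled positive semidefinite $K\times K$ matrices, each of norm at most $h$. If the sum has mean $r_zI$, then its least eigenvalue is below $r_z/2$ with probability at most $Ke^{-r_z/(8h)}$.

Outside an event of CRE probability at most $2Ke^{-r/(8h)}$, we thus have $\sum_{i:Z_i=z}x_ix_i^\top\succeq(r_z/2)I$ for both groups. If also $M\le a$, then
$$n_z\|\bar x_z\|^2=r_{1-z}M/(n-1)\le r_z/4.$$
It follows that $n_zA_z\succeq(r_z/4)I$, and hence $\delta^2\le4an/(n-1)\le16a/3$. So $3\delta\le7\sqrt a$, and Theorem 2 completes the proof. ∎

## C Proofs of the results in Section 4

### C.1 Proof of Theorem 3(i)

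The quantities $M$, $\delta$ and $T_{\mathrm L}$ are invariant under linear transformations of the covariates, so we study them with $\Sigma=I$. Put $d=n-1$ and write
$$G=\mathbf 1\bar g^\top+UW^{1/2}.$$
Here $U$ is a uniformly distributed orthonormal $K$-frame in $\mathbf 1^\perp$, the matrix $W$ is Wishart with $d$ degrees of freedom, and $\bar g,U,W$ are independent. Since $M=d\|U^\top c\|^2$, each fixed assignment is accepted with probability $p$.

Let $\mathcal A$ be the set of accepted assignments; if it is empty, use the CRE. For two assignments with contrast vectors $c,c'$, put $\rho=c^\top c'$ and
$$R(\mathbf z,\mathbf z')=p^{-2}\,\mathbb P(\mathbf z,\mathbf z'\in\mathcal A).$$
Let $\mathbb P_0$ be the law under which $G,Z,Z'$ are independent and $Z,Z'$ are uniform on $\Omega$.

The first lemma adapts the second moment method of Karmarkar et al. (1986) and Turner et al. (2020).

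**Lemma S.3.** *We have $a\le C\omega^2$ for large $n$, $\mathbb E_0|R(Z,Z')-1|\to0$, and $|\mathcal A|/(Np)\to1$ in $L^2$.*

*Proof.* Let $k_d=\Gamma(d/2)/\{\pi^{K/2}\Gamma((d-K)/2)\}$. The vector $U^\top c$ has density $k_d(1-\|y\|^2)^{(d-K-2)/2}$. For orthonormal $c_1,c_2\in\mathbf 1^\perp$, the matrix $B=(U^\top c_1,U^\top c_2)$ has density
$$k_dk_{d-1}\det(I_2-B^\top B)^{(d-K-3)/2}\le k_d^2$$
on its support (Eaton 1989, Chapter 7).

Let $\mathcal V_a$ be the volume of a $K$-dimensional ball of radius $\sqrt{a/d}$. Then $p\ge k_d\mathcal V_a(1-a/d)^{d/2}$. By Stirling's formula, $(k_d\mathcal V_a)^{1/K}$ is of order $\sqrt{a/K}$. Applying this lower bound with $\min(a,1)$ in place of $a$ gives $\min(a,1)\le C\omega^2$. This proves the first claim and shows that $a\to0$.

Writing $c'=\rho c+\sqrt{1-\rho^2}\,c_2$ now gives, uniformly over pairs,
$$R\le\min\big[\,p^{-1},\ \{1+o(1)\}(1-\rho^2)^{-K/2}\,\big].$$

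Fix $\mathbf z$. If $|\rho|\ge1-\theta$, then $c'$ is within $\sqrt{2\theta}$ of $c$ or of $-c$. Two assignments whose contrast vectors are that close to the same point differ in at most $2\theta n$ entries. So at most
$$m(\theta)=2\sum_{j\le2\theta n}\binom nj$$
assignments satisfy $|\rho|\ge1-\theta$. Choose a constant $\theta_0>0$ with $m(\theta_0)\le N^{0.1}$ for large $n$.

For large $n$ there is also $\theta_1\to0$ with $m(\theta_1)\le2^K$ and $\theta_1^{-K/2}\le N^{0.6}$:

- If $K\log n\le\log N$, take $\theta_1=1/(3n)$.
- Otherwise $K\ge n/(C\log n)$, and we take $\theta_1=n^{-1/2}$. Then $m(\theta_1)\le2(n+1)^{2\sqrt n}\le2^K$. Also $n^{K/4}\le K^{0.3K}\le N^{0.6}$, because $N\ge1/p\ge K^{K/2}$.

Pairs with $|\rho|\ge1-\theta_1$ contribute at most $2^K/(Np)\to0$ to $\mathbb E_0R$. Pairs with $1-\theta_0\le|\rho|<1-\theta_1$ contribute at most $2N^{-0.3}$. For the remaining pairs, $R\le\{1+o(1)\}e^{CK\rho^2}$. Hoeffding's inequality for the hypergeometric distribution gives $\mathbb P_0(|\rho|\ge t)\le2e^{-nt^2/C}$. Since $K=o(n)$, we obtain $\mathbb E_0e^{CK\rho^2}\to1$.

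Thus $\mathbb E_0(R-1)_+\to0$. On the other hand, $\mathbb E|\mathcal A|=Np$ and $\mathbb E_0R=\mathbb E|\mathcal A|^2/(Np)^2\ge1$. The last two claims follow. ∎

Let $\mathbb Q$ be the law under which $Z$ and $Z'$ are independent draws from ReM given $G$. Let $\Pi$ project onto the span of $c$ and $c'$. When $|\rho|\le1/2$, its entries are $O(1/n)$. The next lemma uses the planting device (see Achlioptas and Coja-Oghlan 2008).

**Lemma S.4.** *Under $\mathbb Q$ there is a matrix $G^\circ$ with $\|G-G^\circ\|_F=o_P(1)$ such that the law of $(G^\circ,Z,Z')$ is within $o(1)$, in total variation, of the $\mathbb P_0$-law of $((I-\Pi)G,Z,Z')$.*

*Proof.* Let $\mathbb P_1$ be $\mathbb P_0$ conditioned on $Z,Z'\in\mathcal A$. Given $G$, it agrees with $\mathbb Q$. Relative to $\mathbb P_0$, its marginal density for $G$ is $|\mathcal A|^2/\mathbb E|\mathcal A|^2$, and its marginal density for $(Z,Z')$ is $R/\mathbb E_0R$. Both tend to one in $L^1$ by Lemma S.3. We may therefore work under $\mathbb P_1$, conditionally on a pair with $|\rho|\le1/2$.

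Acceptance involves only $U^\top c$ and $U^\top c'$. So $\bar g$ and $W$ keep their laws and their independence, and the law of $U$ is invariant under orthogonal maps fixing $\mathbf 1,c,c'$. Put $B=I-U^\top\Pi U$. It follows that $U^\circ=(I-\Pi)UB^{-1/2}$ is a uniform frame in $\{\mathbf 1,c,c'\}^\perp$. Moreover,
$$\|U-U^\circ\|_F\le\|\Pi U\|_F+\|I-B^{1/2}\|_F\le2\|\Pi U\|_F\le4\sqrt{a/d}.$$
Hence $G^\circ=\mathbf 1\bar g^\top+U^\circ W^{1/2}$ satisfies $\|G-G^\circ\|_F=O_P(\sqrt a)$.

Under $\mathbb P_0$, the matrix $(I-\Pi)G$ has the same representation as $G^\circ$, except that its Wishart factor has $d-2$ degrees of freedom. The likelihood ratio of the two Wishart laws is $\det W/\mathbb E\det W$. With $d-2$ degrees of freedom, $\det W$ is a product of independent $\chi^2_{d-2-j}$ variables, $0\le j<K$. The ratio therefore has variance
$$\prod_{j=0}^{K-1}\Big(1+\frac2{d-2-j}\Big)-1=O(K/n)\to0. \qquad\blacksquare$$

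**Lemma S.5.** *Under Condition 3 and ReM, $\nu_X(p_{\mathrm L}\le\alpha')\le\alpha'+o_P(1)$ for each $\alpha'\in(0,1)$.*

*Proof.* **Step 1: reduction.** Let $e_{iz}$ be $f_{iz}$ minus the affine function that attains $v_z$. By Gaussian integration by parts, the slope of that function is $n^{-1}\sum_i\mathbb E\nabla f_{iz}(g_i)$. So the $e_{iz}$ are $2L$-Lipschitz, their average fourth moments are bounded, and
$$\sum_i\mathbb Ee_{iz}(g_i)=0,\qquad\sum_i\mathbb E\{g_ie_{iz}(g_i)\}=\sum_i\mathbb E\nabla e_{iz}(g_i)=0.$$

Since $\bar\tau=0$, we have $T_{\mathrm L}=(\hat\tau_{\mathrm L}-\bar\tau)/\widehat{\mathrm{se}}_{\mathrm L}$. This ratio is unchanged when a group-specific affine function of $g_i$ is subtracted from the potential outcomes. We may thus compute it with $Y_i(z)=e_{iz}(g_i)$.

Put $\phi_i=\sqrt{r_1r_0}\,(e_{i1}/r_1+e_{i0}/r_0)$. Then
$$\sqrt n(\hat\tau_\emptyset-\bar\tau)=F(G):=\sum_ic_i\phi_i(g_i).$$
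Under $\mathbb Q$ we have $ns_\emptyset^2=O_P(1)$, and $\delta=o_P(1)$ by Lemmas S.2 and S.3. Lemma S.1 then gives
$$T_{\mathrm L}=\frac{F(G)+o_P(1)}{\{1+o_P(1)\}\sqrt n\,s_{\mathrm L}}. \tag{C.1}$$

Let $\sigma^2=n^{-1}\sum_i\mathbb E\phi_i(g_i)^2$ and $v=v_1/r_1+v_0/r_0$. The identity $\phi_i^2=e_{i1}^2/r_1+e_{i0}^2/r_0-(e_{i1}-e_{i0})^2$ shows that $\sigma^2\le v$. By passing to subsequences, we may assume that both converge.

We will use the following bound twice. Let $w_i$ be exchangeable weights with $|w_i|\le C/n$. Let $V_i$ be independent vectors, independent of the weights, with $\sum_i\mathbb EV_i=0$. Expanding the square gives
$$\mathbb E\Big\|\sum_iw_iV_i\Big\|^2=\mathbb E(w_1^2)\sum_i\mathbb E\|V_i\|^2-\mathbb E(w_1w_2)\sum_i\|\mathbb EV_i\|^2\le\frac C{n^2}\sum_i\mathbb E\|V_i\|^2. \tag{C.2}$$

**Step 2: the denominator.** Let $B_z(G)$ have rows $n_z^{-1/2}(1,g_i^\top,e_{iz}(g_i))$ for the units in group $z$. Under $\mathbb P_0$,
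$$\|B_z^\top B_z-\mathrm{diag}(1,I_K,v_z)\|=o_P(1). \tag{C.3}$$
For the block formed by $(1,g_i^\top)$, this is convergence of the Gaussian sample mean and covariance. For the other blocks, it follows from (C.2) and the fourth moment bound. In particular, the block involving $g_ie_{iz}(g_i)$ has expected squared norm $O(K/n)$.

The map $G\mapsto B_z(G)$ is $Cn^{-1/2}$-Lipschitz in the Frobenius norm, and $\|\Pi G\|_F=O_P(\sqrt K)$ under $\mathbb P_0$. So (C.3) also holds at $(I-\Pi)G$. By Lemma S.4, it holds at $G$ under $\mathbb Q$. Taking a Schur complement shows that the mean squared residual in group $z$ is $v_z+o_P(1)$. Hence $ns_{\mathrm L}^2=v+o_P(1)$.

**Step 3: the numerator.** Work under $\mathbb P_0$ on the event $|\rho|\le1/2$, and put $G^*=(I-\Pi)G$. Given the assignments, $G^*$ is independent of $\Pi G$. Let $\bar F=\mathbb E_0\{F(G)\mid G^*,Z,Z'\}$. The Gaussian Poincaré inequality in the variable $\Pi G$ bounds the second moment of $F(G)-\bar F$ on this event by
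$$2\,\mathbb E_0\Big\|\sum_ic_i^2\nabla\phi_i(g_i)\Big\|^2+2\,\mathbb E_0\Big\|\sum_ic_ic_i'\nabla\phi_i(g_i)\Big\|^2.$$
This is $O(1/n)$ by (C.2).

Next condition on the assignments. With $g\sim N(0,I_K)$, write
$$F(G^*)-\bar F=\sum_ic_i\psi_i(g_i^*),\qquad \psi_i(y)=\phi_i(y)-\mathbb E\phi_i(y+\Pi_{ii}^{1/2}g).$$
The Lipschitz property gives $|\psi_i|\le C\sqrt{K/n}$ and
$$|\mathbb E\psi_i(g_i^*)|=\big|\mathbb E\phi_i(\sqrt{1-\Pi_{ii}}\,g)-\mathbb E\phi_i(g)\big|\le C\sqrt K/n .$$

Gebelein's inequality says that functions of two jointly Gaussian standard vectors with cross-covariance $tI$ have correlation at most $|t|$ in absolute value. For $i\ne j$, the rows $g_i^*$ and $g_j^*$ have cross-covariance $-\Pi_{ij}I$. So $\psi_i(g_i^*)$ and $\psi_j(g_j^*)$ have covariance $O(K/n^2)$. Since $|c_i|\le Cn^{-1/2}$, the second moment of $F(G^*)-\bar F$ is $O(K/n)$.

Therefore $F(G^*)-F(G)=o_P(1)$. The same holds for $F'$, defined with $c'$ in place of $c$.

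**Step 4: conclusion.** The numbers $\phi_i(g_i)$ have sample variance $\sigma^2+o_P(1)$ and maximum absolute value $o_P(\sqrt n)$. Apply the finite-population central limit theorem (Li and Ding 2017) conditionally on $G$, or Chebyshev's inequality if $\sigma=0$. Under $\mathbb P_0$, the pair $(F(G),F'(G))$ then converges to two independent $N(0,\sigma^2)$ variables.

The functions $F$ and $F'$ are $C$-Lipschitz in the Frobenius norm. Step 3 and Lemma S.4 therefore transfer this limit to $\mathbb Q$. By (C.1) and Step 2, the statistics $T_{\mathrm L}$ at $Z$ and at $Z'$ converge to independent $N(0,\sigma^2/v)$ variables.

As in Hoeffding (1952), the first two moments of $\nu_X(p_{\mathrm L}\le\alpha')$ now converge to $q$ and $q^2$ for some $q\le\alpha'$. So this variable converges in probability to $q$. ∎

*Proof of Theorem 3(i).* Lemma S.3 gives the number of accepted assignments. By Lemmas S.2 and S.3, with probability tending to one, all of them have $\delta\le C\omega$. Theorem 2 then gives the uniform bound on $p_{\mathrm L}-p^{\mathrm h}$. By Lemma S.5, $\mathrm{err}\le\alpha'+o_P(1)$ for every $\alpha'\in(\alpha,1)$, which completes the proof. ∎

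### C.2 Proof of Theorem 3(ii) and (iii)

We use the paving theorem (Marcus, Spielman and Srivastava 2015, Theorem 6.1). It states that for each $\epsilon>0$ there is an integer $m_\epsilon$ with the following property. The indices of any symmetric matrix $B$ with zero diagonal can be partitioned into at most $m_\epsilon$ sets $J$, each with $\|B_{JJ}\|\le\epsilon\|B\|$.

Fix $b\in(0,1]$. We first choose the outcomes at random. Let the $\beta_k$ be uniform on $[-b/\sqrt K,b/\sqrt K]$, and let the $u_i$ be standard Gaussian. Take all of them independent of each other and of $(G,Z)$. Set
$$Y_i(1)=Y_i(0)=\beta^\top\Sigma^{1/2}g_i+u_i .$$
A common shift changes no $t$-statistic, so we calculate with $Y_i=\beta^\top x_i+u_i$.

Fix also $\gamma\in(0,1)$. Below, $C$ depends on neither $b$ nor $\gamma$, and $C_\gamma$ does not depend on $b$. We work on the event of Lemma S.2.

**Step 1: many covariates remain imbalanced.** Let $\xi=X^\top c$. For a fixed assignment, $\xi\sim N(0,\Sigma)$, which has density at most $\kappa^{K/2}$. Summing over assignments shows that, under the design, every Borel set $E$ satisfies
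$$\mathbb P(\xi\in E)\le p^{-1}\kappa^{K/2}\,\mathrm{vol}(E)+o(1).$$

Put $t_0=p^{1/K}/(128\sqrt\kappa)$. Let $j_k$ be the least integer $j\ge0$ with $|\xi_k|\le2^jt_0$. Take $E$ to be the set on which $\#\{k:j_k=j\}<K/j^3$ for every $j\ge1$.

On $E$ we have $\sum_kj_k\le2K$. There are at most $\binom{3K}K\le8^K$ such sequences $(j_k)$. Each confines $\xi$ to a box of volume at most $(8t_0)^K$. Hence $\mathbb P(\xi\in E)\le2^{-K}+o(1)$.

When $\xi\notin E$, there are $j\ge1$ and a set $J_0$ such that, with $t=2^{j-1}t_0$,
$$|J_0|\ge K/j^3,\qquad t<|\xi_k|\le2t\quad(k\in J_0).$$
Because $\|\xi\|\le C\sqrt n$ and $\omega$ is bounded below, $j\le C\log n$.

**Step 2: a nearly orthogonal subset.** Let $D_z$ be the diagonal part of $A_z$, and let $\theta>0$ be a constant chosen in Step 3. Apply the paving theorem to $A_1-D_1$ and $A_0-D_0$ restricted to $J_0$. Let $J$ be the largest cell in the common refinement of the two partitions. Since $A_z\succeq C^{-1}I$, we can arrange that
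$$\|A_{z,SS}^{-1}-D_{z,SS}^{-1}\|\le\theta\qquad(S\subseteq J,\ z=0,1).$$

The set $J$ depends only on $(X,Z)$. The constant $\theta$ will depend only on $\gamma$, so $|J|\ge K/(C_\gamma j^3)$. Since $2^{j-1}/j^3\ge1/8$,
$$\Delta:=\frac{t|J|}{\sqrt K}\ge\frac{\omega}{C_\gamma},\qquad \frac K{|J|}\le C_\gamma\log^3n. \tag{C.4}$$

**Step 3: two specifications with distant estimates.** Put $w_z=X_z^\top y_z/n_z$. It equals $A_z\beta+X_z^\top u_{(z)}/n_z$, where $u_{(z)}$ is the noise vector of group $z$. For large $n$,
$$\mathbb E(w_{zk}^2\mid X,Z)\le Cb^2/K+C/n\le 2Cb^2/K.$$

Define $q=r_0D_1^{-1}w_1+r_1D_0^{-1}w_0$. Given $(X,Z)$, the coordinate $q_k$ is $\beta_k$ plus a variable independent of $\beta_k$. So $|q_k|\le\gamma b/\sqrt K$ has conditional probability at most $\gamma$. By Markov's inequality, with conditional probability at least $1-C\gamma$,
$$\sum_{k\in J}|q_k|\ge\frac{\gamma b|J|}{2\sqrt K},\qquad \max_z\|w_{z,J}\|\le\frac b\gamma\sqrt{\frac{|J|}K}. \tag{C.5}$$

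Let $\varepsilon=c^\top u$. The intercept formula in Section A gives $\sqrt{nr_1r_0}\,\hat\tau_S=\varepsilon+m_S$, where
$$m_S=\xi^\top\beta-\xi_S^\top\big(r_0A_{1,SS}^{-1}w_{1,S}+r_1A_{0,SS}^{-1}w_{0,S}\big).$$
Take $S_\pm=\{k\in J:\pm\xi_kq_k>0\}$ and $\theta=\gamma^2/16$. On the event (C.5),
$$m_{S_-}-m_{S_+}\ge\sum_{k\in J}|\xi_kq_k|-2\theta\|\xi_J\|\max_z\|w_{z,J}\|\ge b\Delta\Big(\frac\gamma2-\frac{4\theta}\gamma\Big)=\frac{\gamma b\Delta}4. \tag{C.6}$$

**Step 4: the standard errors do not compensate.** The outcome variance in group $z$ is $\beta^\top A_z\beta+1+o_P(1)$. With probability tending to one, therefore,
$$\sqrt{nr_1r_0}\,\widehat{\mathrm{se}}_\emptyset=\sqrt{nr_1r_0}\,s_\emptyset\le1+Cb^2. \tag{C.7}$$

Let $S\subseteq J$. We have $s_S\le s_\emptyset$ and
$$\|P_{z,S}\ell_z\|^2=n_z\bar x_{z,S}^\top A_{z,SS}^{-1}\bar x_{z,S}\le C\|\xi_S\|^2\le Ct^2|J|.$$
On (C.5), the fitted slopes $A_{z,SS}^{-1}w_{z,S}$ have norm at most $C_\gamma\sqrt{|J|/K}$. Thus
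$$\max_i|\hat e_{i,S}|\le2\max_i|Y_i|+C_\gamma\sqrt{|J|/K}\,\max_i\|x_i\|.$$

The triangle inequality in (A.1), together with (C.4), now yields
$$\sqrt n\,(\widehat{\mathrm{se}}_S-s_\emptyset)\le Ct\sqrt{\frac{|J|}n}\max_i|\hat e_{i,S}|\le C_\gamma\Delta\,\frac{(\log n)^{3/2}\max_i|Y_i|+\max_i\|x_i\|}{\sqrt n}. \tag{C.8}$$
Gaussian tail bounds give $\max_i|Y_i|=O_P(\sqrt{\log n})$ and $\max_i\|x_i\|=O_P(\sqrt{K+\log n})$. So the right side of (C.8) is $\Delta\cdot o_P(1)$.

**Step 5: the rejection probability.** Let $\mathcal F$ be generated by $X$, $Z$, $\beta$ and the within-group centered noise. All the $m_S$ and $\widehat{\mathrm{se}}_S$ are $\mathcal F$-measurable. The variable $\varepsilon$ is standard Gaussian and independent of $\mathcal F$.

The values of $\varepsilon$ at which no specification rejects form an interval, whose length $2\Lambda$ is $\mathcal F$-measurable. Among intervals of a given length, the centered one has the largest Gaussian measure. Hence
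$$\mathbb P(p^{\mathrm h}\le\alpha\mid\mathcal F)\ge2\Phi(-\Lambda).$$

By (C.7), $\Lambda\le z_{1-\alpha/2}+Cb^2$ with probability tending to one. The specifications $S_\pm$ also give
$$2\Lambda\le\big\{z_{1-\alpha/2}\sqrt{nr_1r_0}\,(\widehat{\mathrm{se}}_{S_+}+\widehat{\mathrm{se}}_{S_-})-(m_{S_-}-m_{S_+})\big\}_+ .$$
Combining this with (C.4) and (C.6)–(C.8), we find that with probability at least $1-2^{-K}-C\gamma-o(1)$,
$$\Lambda\le\big(z_{1-\alpha/2}+Cb^2-b\,\omega/C_\gamma\big)_+. \tag{C.9}$$

For (iii), take $b=1$. Since $\omega\to\infty$, we have $K\to\infty$, and the right side of (C.9) is eventually zero. So $\liminf\mathbb P(p^{\mathrm h}\le\alpha)\ge1-C\gamma$ for every $\gamma$, and the rejection probability tends to one.

For (ii), fix $\gamma$ so small that (C.9) has probability at least $1/4$ for large $n$. Choose $\epsilon>0$ with $\omega/C_\gamma\ge\epsilon$ for large $n$. For small $b$,
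$$\begin{aligned}\liminf\mathbb P(p^{\mathrm h}\le\alpha)&\ge\tfrac12\Phi(-z_{1-\alpha/2}-Cb^2+\epsilon b)+\tfrac32\Phi(-z_{1-\alpha/2}-Cb^2)\\&=\alpha+\tfrac12\varphi(z_{1-\alpha/2})\,\epsilon b+O(b^2).\end{aligned}$$
This exceeds $\alpha$ for a sufficiently small fixed $b$.

**Step 6: nonrandom response functions.** The probabilities in Step 5 are averages of $\mathbb E(\mathrm{err})$ over $(\beta,u)$. We always have $\|\beta\|\le1$. With probability tending to one,
$$n^{-1}\sum_iu_i^4\le4,\qquad n^{-1}\sum_i(u_i-\bar u)^2\ge1/2.$$
For such $(\beta,u)$, the functions $f_{iz}(g)=\beta^\top\Sigma^{1/2}g+u_i$ satisfy Condition 3 with $L$ depending only on $\kappa$. For each $n$, choose one such pair at which $\mathbb E(\mathrm{err})$ is at least the average minus $o(1)$. This proves (ii). Since $\mathrm{err}\le1$, it also proves (iii). ∎

### C.3 Proof of Corollary 2

Let $\omega_*=\sqrt K N^{-1/K}$. If $\omega_*\to0$, take $p=(K^{K/2}N)^{-1/2}$. Then $\omega=\omega_*^{1/2}\to0$ and $2^{-K}Np=(4\omega_*)^{-K/2}\to\infty$, so Theorem 3(i) applies.

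If $\omega_*$ does not tend to zero, apply Theorem 3(ii) with $p=1/N$ along a subsequence on which $\omega_*$ is bounded below. No sequence of designs then resolves $p$-hacking.

Finally, $\log N=\{1+o(1)\}Hn$, so
$$\log\omega_*=\tfrac12\log K-\{1+o(1)\}Hn/K.$$
This tends to $-\infty$ when $K\le(2-\epsilon)Hn/\log n$. It tends to $+\infty$ when $K\ge(2+\epsilon)Hn/\log n$, and in that case Theorem 3(iii) applies with $p=1/N$. ∎
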